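# Sharp Accuracy Limits for Sampled Supports in Optimization over Transport Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based methods for optimization over transport polytopes keep $n_s$ random entries of each $K\times K$ matrix variable and set the others to zero. We determine how much accuracy this costs and how much a better sampling scheme can recover. Consider a transport problem in $\mathbb R^d$ with a smooth, uniformly nondegenerate optimal map, discretized on equimass meshes, and let $n_s=K^{1+\tau}$ with $0<\tau<1$. Every design that is invariant under relabeling of rows and columns has, with high probability, objective error at least $(\beta_dJ_0-o(1))(K/n_s)^{2/d}$. Here $J_0$ is an explicit integral along the optimal map and $\beta_d$ is a Mézard–Parisi constant, with $\beta_2=\pi^2/6$. Poisson sampling attains this bound with exact marginals. We also solve the design problem for samplers that can distinguish the cells of a fixed coarse mesh. The optimal probabilities follow a power law with exponent $d/(d+2)$, and sampling in proportion to the coarse plan can lose an arbitrarily large factor when $d=1$. For the multi-block Coulomb problem with a fixed number of electrons and a positive continuous density on a compact interval, the best error of a relabeling-invariant design has exact order $(K/n_s)^2$.

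## 1. Introduction

We study what is lost when the problem
$$\min f(X_1,\dots,X_N)\quad\text{s.t.}\quad X_i\in\mathcal U_K:=\{X\in\mathbb R_+^{K\times K}:X\mathbf 1=X^\top\mathbf 1=\mathbf 1/K\}\tag{1.1}$$
is restricted to matrices that vanish outside sparse random supports. For one block, a linear objective $\langle C,X\rangle$ and a support $\mathcal I\subseteq\{1,\dots,K\}^2$, the loss is
$$\operatorname{err}(\mathcal I):=\min_{X\in\mathcal U_K,\ X_{\mathcal I^c}=0}\langle C,X\rangle-\min_{X\in\mathcal U_K}\langle C,X\rangle .\tag{1.2}$$
It is $+\infty$ if the restricted problem is infeasible. No solver that returns a feasible plan on $\mathcal I$ can have a smaller error.

Li, Yu, Li and Meng [18] used random supports to accelerate the Sinkhorn algorithm. Hu, Li, Liu and Meng [16] extended the idea to multi-block problems and applied it to strongly correlated electrons. Both papers use Poisson sampling, in which entries are kept independently. Both prove upper bounds for entropy-regularized methods under spectral assumptions on the kernel. The analysis in [16] also assumes that the sampled subproblems are feasible. It does not cover the S-KLALM method, which samples once, takes Kullback–Leibler proximal steps on that support, and is used for the largest computations there. That paper also asks for a theoretical account of the benefit of importance sampling.

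Nearly quadratic query lower bounds are known for unstructured cost matrices [3], but they do not apply to smooth costs. Exact constants are known when the costs are independent random variables. The prediction of Mézard and Parisi [19] was proved by Aldous [1, 2], extended to other cost distributions by Wästlund [21] and Larsson [17], and extended to random supports by Frieze and Johansson [11]. In (1.2) the costs are deterministic and the entries of $\mathcal I$ may be strongly dependent. We are not aware of a published sharp bound in this setting.

### 1.1. Contributions and organization

Our main result (Theorem 1) concerns regular two-marginal problems on equimass meshes, with $n_s=K^{1+\tau}$. It bounds (1.2) from below for every design that is invariant under relabeling within finitely many fixed strata. It also shows that Poisson sampling is feasible with high probability and attains the bound, including the constant. Within this class, dependence between the sampled entries brings no gain at leading order.

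The remaining freedom is the allocation of samples among strata. We find the optimal allocation (Corollary 1) and show that the proportional rule can be far from it (Corollary 2). We then obtain the exact limiting error of one-block S-KLALM started from the product plan (Corollary 3). For one-dimensional Coulomb systems with positive continuous density and any fixed number of electrons, we determine the order of the error (Theorem 2).

Section 2 contains preliminaries, and section 3 defines the designs. The results are stated in sections 4 and 5, and section 6 concludes. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations

We fix $\tau\in(0,1)$ and write $n_s=KD$, where $D=(1+o(1))K^\tau$ is the budget per row. Limits are taken as $K\to\infty$, and "w.h.p." means with probability tending to one. The volume of the unit ball of $\mathbb R^d$ is $\omega_d$, and $u_+=\max\{u,0\}$. A density and its measure share one symbol. We use the convention $0\cdot\infty=0$. A support is identified with a bipartite graph between rows and columns.

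### 2.2. The Mézard–Parisi equation

Let $q=d/2$ and $\theta>0$. We consider random variables $V\in[0,\theta]$ whose distribution function $F$ satisfies
$$F(z)=\exp\big(-\mathsf E(\theta-z-V)_+^q\big),\qquad z\ge0.\tag{2.1}$$
The right-hand side defines a weakly continuous self-map of the probability measures on $[0,\theta]$. A solution therefore exists by the Schauder–Tychonoff theorem. Up to the substitution $V\mapsto\theta/2-V$, this is the truncated Mézard–Parisi equation in pseudo-dimension $q$, studied in [17, 21]. We do not need uniqueness. Define
$$\beta(\theta,F):=\theta-2\,\mathsf EV-\int_0^\theta F\log F\,dz,\qquad \beta_d:=\sup\beta(\theta,F),\tag{2.2}$$
where the supremum is over all $\theta$ and all solutions $F$.

**Proposition 1.** *We have $0<\beta_d<\infty$, and $\beta(\theta,F)\to\beta_d$ as $\theta\to\infty$ for any choice of solutions. Moreover, $\beta_2=\pi^2/6$.*

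These facts belong to the theory of [2, 17, 21]. They are rederived in Appendix B to keep the paper self-contained.

## 3. Sampling designs

### 3.1. Stratified designs

Let $\mu$ and $\nu$ be probability densities on bounded open sets $U,U'\subset\mathbb R^d$. Row $j$ corresponds to a node $x_j\in U$, and column $k$ to a node $y_k\in U'$.

Fix finite Borel partitions $\{A_a\}$ of $U$ and $\{B_b\}$ of $U'$, independent of $K$. We call their members *strata*. They are required to have positive masses $\mu_a,\nu_b$ and boundaries of mass zero. The *block* $(a,b)$ consists of the entries with $x_j\in A_a$ and $y_k\in B_b$.

**Definition 1.** A random support $\mathcal I$ is *stratified* if its law is invariant under every permutation of rows within their strata and under every permutation of columns within their strata. It is *oblivious* if this holds with a single stratum on each side.

It has *budget* $KD$ if $|\mathcal I|\le(1+o(1))KD$ w.h.p. It has *profile* $g=(g_{ab})$, where all $g_{ab}>0$, if w.h.p. each block contains at most $(1+o(1))g_{ab}\mu_a\nu_bKD$ of its entries.

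*Poisson sampling with profile $g$* keeps the entries independently, with probability $g_{ab}D/K$ in block $(a,b)$. Other oblivious designs include random regular graphs, unions of random permutations, random minibatches, and any fixed pattern applied after independently shuffling the rows and the columns. Supports built from the fine geometry of the nodes, as in [15], lie outside the class.

### 3.2. Supports generated by the S-KLALM method

For uniform marginals, the default form of S-KLALM [16] samples at iteration zero. It keeps the entry $(j,k)$ with probability
$$\min\Big\{1,\ n_s\Big(\gamma\frac{X^{(0)}_{jk}}{\sum_{j',k'}X^{(0)}_{j'k'}}+\frac{1-\gamma}{K^2}\Big)\Big\},\tag{3.1}$$
where $\gamma\in[0,1]$. All later iterates vanish outside this sample.

If $X^{(0)}$ is the product plan or has i.i.d. positive entries, the support is oblivious with budget $KD$. If $X^{(0)}_{jk}=\pi_{ab}/(K^2\mu_a\nu_b)$ is prolongated from a coarse plan $(\pi_{ab})$, then (3.1) is, up to a factor $1+o(1)$, Poisson sampling with the *proportional profile*
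$$g^\gamma_{ab}=\gamma\frac{\pi_{ab}}{\mu_a\nu_b}+1-\gamma.\tag{3.2}$$

## 4. Error analysis

We take $C_{jk}=c(x_j,y_k)$. The first assumption says that the continuous problem has a smooth optimal map, away from which the dual slack grows quadratically.

**Assumption 1.** The densities $\mu,\nu$ are continuous and positive on $U,U'$, and a $C^1$ diffeomorphism $T:U\to U'$ pushes $\mu$ to $\nu$. The cost is $c(x,y)=\varphi(x)+\psi(y)+s(x,y)$, with real-valued $\varphi,\psi$ and a Borel function $s:U\times U'\to[0,\infty]$ such that:

1. $s$ is $C^2$ in a neighborhood of the graph of $T$.
2. $\inf\{s(x,y):x\in S,\ |y-Tx|\ge\delta\}>0$ for all compact $S\subset U$ and all $\delta>0$.
3. $U$ is a disjoint union of finitely many open *pieces* $U_i$, and $T^{-1}$ is Lipschitz on each $T(U_i)$. There is a constant $C_0$ such that, whenever $x,x'\in U_i$, $|x-x'|\le1/C_0$ and $0<\rho\le1/C_0$,
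$$\frac{|x-x'|^2}{C_0}\le s(x,Tx')\le C_0|x-x'|^2,\qquad \frac{\rho^d}{C_0}\le\mu(U_i\cap B(x,\rho))\le C_0\rho^d .$$

**Assumption 2.** Up to null sets, $U$ is partitioned into $K$ cells $e_j$ of mass $1/K$. Each set $e_j\cup\{x_j\}$ lies in one piece and has diameter at most $C_0K^{-1/d}$. The same holds for $U'$, with cells $e'_k$, nodes $y_k$ and pieces $T(U_i)$.

The instance enters the error only through
$$\ell(x):=\frac12\left(\frac{|\det\nabla^2_{xy}s(x,Tx)|}{\omega_d^2\,\mu(x)\,\nu(Tx)}\right)^{1/d},\qquad L_{ab}:=\int_{A_a\cap T^{-1}(B_b)}\ell\,d\mu .\tag{4.1}$$
For smooth costs, $\nabla^2_{xy}s=\nabla^2_{xy}c$. Put
$$J(g):=\sum_{a,b}L_{ab}\,g_{ab}^{-2/d},\qquad J_0:=\int_U\ell\,d\mu .$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) For every stratified design with profile $g$ and every $\varepsilon>0$, w.h.p.*
$$\operatorname{err}(\mathcal I)\ge(\beta_dJ(g)-\varepsilon)\,D^{-2/d}.$$

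*(ii) For Poisson sampling with profile $g$, the restricted problem is feasible w.h.p., and $D^{2/d}\operatorname{err}(\mathcal I)\to\beta_dJ(g)$ in probability.*

**Remark 1.** With one stratum on each side and $g=1$, the best oblivious design with budget $n_s$ has error $(\beta_dJ_0+o(1))(K/n_s)^{2/d}$. At the budget $n_s=K^{3/2}$ used in [16], this is of order $K^{-1/d}$. Thus sampling introduces an error of first order in the mesh width.

We next optimize the profile. Let $g^*$ be normalized by $\sum g^*_{ab}\mu_a\nu_b=1$, and set
$$g^*_{ab}\propto\Big(\frac{L_{ab}}{\mu_a\nu_b}\Big)^{\frac d{d+2}},\qquad J_*:=\Big(\sum_{a,b}L_{ab}^{\frac d{d+2}}(\mu_a\nu_b)^{\frac2{d+2}}\Big)^{\frac{d+2}d}.\tag{4.2}$$

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon>0$. Every stratified design with budget $KD$ has error at least $(\beta_dJ_*-\varepsilon)D^{-2/d}$ w.h.p. For $0<\gamma<1$, Poisson sampling with profile $\gamma g^*+1-\gamma$ has budget $KD$ and error at most $(\gamma^{-2/d}\beta_dJ_*+\varepsilon)D^{-2/d}$ w.h.p.*

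The ratio $J_0/J_*$ is therefore the full asymptotic benefit of importance sampling on a given coarse mesh. The exponent $d/(d+2)$ arises from the same Hölder argument as in optimal quantization [12]. Rule (3.2) uses the exponent one, and the difference can matter even if the coarse plan is exact.

**Corollary 2.** *For each integer $M\ge2$ there is a one-dimensional instance with quadratic cost, satisfying Assumptions 1 and 2, with $M$ strata of equal mass on each side and the following property. For the exact coarse plan $\pi_{ab}=\mu(A_a\cap T^{-1}(B_b))$ and every $\gamma\in[0,1)$, we have $J(g^\gamma)\ge\frac M4J_*$.*

**Corollary 3.** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon>0$. Apply S-KLALM to $\langle C,X\rangle$ with sampling at iteration zero and exactly solved subproblems.*

*(i) Suppose $X^{(0)}$ is the product plan or has i.i.d. positive entries. Then w.h.p. every iterate with $t\ge1$ has objective error at least $(\beta_dJ_0-\varepsilon)D^{-2/d}$, whatever the proximal parameters.*

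*(ii) Suppose $X^{(0)}$ is the product plan and the proximal parameter is constant. Then w.h.p. all subproblems are feasible, and the objective error converges as $t\to\infty$ to a value within $\varepsilon D^{-2/d}$ of $\beta_dJ_0D^{-2/d}$.*

For a linear objective, this error equals the stationarity residual used in [16].

## 5. Strongly correlated electron systems

### 5.1. Problem description

Let $\mu$ be the normalized density of $N_e$ electrons. Take an equimass mesh with nodes $x_k$ in the interiors of their cells. Put $\bar c_{kl}=|x_k-x_l|^{-1}$ for $k\ne l$, and let $\bar c_{kk}$ be a fixed positive multiple of $K$. After division by $N_e$, the penalized Monge-like problem of [16] is (1.1) with
$$f(X_2,\dots,X_{N_e})=\mathsf E\sum_{i<i'}\bar c_{k_ik_{i'}}.\tag{5.1}$$
Here $k_1$ is uniform, and given $k_1$ the indices $k_i$, $i\ge2$, are independent with laws $KX_i(k_1,\cdot)$.

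### 5.2. Two-electron systems

For $N_e=2$ the objective is linear, and the constant is explicit.

**Proposition 2.** *Let $N_e=2$, and assume one of the following.*

*(a) $d=1$, $\mu$ is continuous and positive on a compact interval, the cells are intervals, and $K$ is even.*

*(b) $d\ge2$, $\mu$ is radial, continuous and positive on a closed spherical shell centered at the origin, and the mesh satisfies Assumption 2.*

*Then the conclusions of Theorem 1 hold for (5.1), with*
$$\ell(x)=\frac1{2|x-Tx|^3}\Big(\frac2{\omega_d^2\,\mu(x)\mu(Tx)}\Big)^{1/d}.$$

For example, in case (b) with $d=2$, the best oblivious design has error
$$\Big(\frac{\pi}{6\sqrt2}\int\sqrt{\frac{\mu(x)}{\mu(Tx)}}\ \frac{dx}{|x-Tx|^3}+o(1)\Big)\frac K{n_s}.$$

### 5.3. One-dimensional systems with several electrons

For $N_e\ge3$ the objective is nonconvex. The next result concerns its global minimum on the sampled supports.

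**Theorem 2.** *Fix $N_e\ge2$ and a density $\mu$ that is continuous and positive on a compact interval. Let the cells be intervals, and let $K$ be a multiple of $N_e$. Denote the unrestricted minimum of (5.1) by $f_*$, and its minimum on supports $\mathcal I_2,\dots,\mathcal I_{N_e}$ by $f_{\mathcal I}$. There are $c_1,c_2>0$, depending only on $N_e$ and $\mu$, such that:*

*(i) If some fixed block has an oblivious support with budget $KD$, then $f_{\mathcal I}-f_*\ge c_1D^{-2}$ w.h.p.*

*(ii) If every support is Poisson sampled with probability $D/K$, then $f_{\mathcal I}-f_*\le c_2D^{-2}$ w.h.p.*

**Remark 2.** The densities of systems 2–4 in [16] satisfy these hypotheses. With $n_s=K^{3/2}$, sampling at iteration zero and an i.i.d. random start, every feasible S-KLALM iterate after the first sweep has error at least of order $1/K$ on these systems, w.h.p.

## 6. Conclusions

For regular two-marginal problems on equimass meshes, Poisson sampling is asymptotically optimal among stratified designs with a given profile. The leading constant can be improved by reallocating samples, and (4.2) says by exactly how much. A fixed coarse mesh cannot improve the exponent $2/d$.

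The results do not cover unequal cell masses, or strata whose number grows with $K$, as in the multigrid framework of [16]. For three or more electrons we have obtained the order only in one dimension, and we have not identified the constant.

## Appendix A. The lower bound

In Appendices A and B we write
$$q=d/2,\quad h=K^{-1/d},\quad r=D^{-1/d},\quad n=K/D,\quad s_{jk}=s(x_j,y_k).$$
Note that $h=o(r)$ and $r\to0$.

**Lemma 1.** *(a) The columns can be numbered so that $x_j$ and $T^{-1}y_j$ lie in the same piece, at distance $O(h)$.*

*(b) $\operatorname{err}(\mathcal I)=K^{-1}\min_\pi\sum_js_{j\pi(j)}-O(h^2)$, where $\pi$ ranges over the perfect matchings in $\mathcal I$.*

*(c) The following hold uniformly for $x$ in a compact subset of $U$. If $s(x,y)$ is small enough, then $|T^{-1}y-x|^2\le C_0s(x,y)$. For a continuous positive definite matrix function $H$,*
$$s(x,Tx')=\tfrac12(x'-x)^\top H(x)(x'-x)+o(|x'-x|^2),\tag{A.1}$$
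$$\nu\{y:s(x,y)\le\ell(x)t\}=(1+o(1))\,t^q\qquad(t\downarrow0).\tag{A.2}$$
*Moreover, $\mu$ and $\ell$ are bounded above and away from zero on $U$.*

*Proof.* The matrix with entries $K\mu(e_j\cap T^{-1}e_k')$ is doubly stochastic, so its support contains a permutation. Together with Assumption 2 and the Lipschitz property of $T^{-1}$, this gives (a).

The terms $\varphi$ and $\psi$ contribute a constant on $\mathcal U_K$, and $s_{jj}=O(h^2)$ by (a). Birkhoff's theorem now gives (b).

The first claim of (c) follows from items 2 and 3 of Assumption 1. Taylor's formula gives (A.1) with $H=\nabla T^\top\nabla^2_{yy}s\,\nabla T$. By item 3, the eigenvalues of $H$ and the values of $\mu$ are bounded above and away from zero. Computing the volume of an ellipsoid gives (A.2) with $\ell=\frac12(\det H)^{1/d}(\omega_d\mu)^{-2/d}$. Differentiating $\nabla_ys(x,Tx)=0$ gives $\det H=|\det\nabla^2_{xy}s|\,|\det\nabla T|$. Since $|\det\nabla T|=\mu(x)/\nu(Tx)$, this $\ell$ agrees with (4.1). ∎

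The next lemma is a form of weak duality in which random column prices receive an entropy discount. It allows arbitrary dependence between the entries of a row. The proof combines Shapley's complementarity property [20] with an interpolation of Franz–Leone type [10], whose path is chosen adaptively as in [4]. We use Harris's inequality [14]: increasing events determined by independent real random variables are positively correlated.

**Lemma 2.** *Let the rows of a matrix with $p$ columns form a Poisson process on $[0,\theta]^p$ with finite intensity measure $\Xi$. Let $W$ be the maximum weight of a matching between rows and columns. Let $V_1,\dots,V_p\in[0,\theta]$ be independent, with distribution functions $F_k$. Then*
$$\mathsf EW\le\int\mathsf E\max_k(w_k-V_k)_+\,\Xi(dw)+\sum_k\Big(\mathsf EV_k+\int_0^\theta F_k\log F_k\,dz\Big).\tag{A.3}$$

*Proof.* Both sides are continuous under rounding the weights and the $V_k$ to a grid whose spacing tends to zero. After rescaling, we may assume that all these quantities lie in $\{0,\dots,m\}$.

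*Prices.* Let $W_{-k}$ be the optimum with column $k$ deleted, and let $P_k=W-W_{-k}\ge0$. Adding a row $w$ increases $W$ by exactly $\max_k(w_k-P_k)_+$.

Each $P_k$ is nondecreasing under addition of rows. To see this, take an optimal matching $M_1$ for the matrix with the new row and without column $k$. Take an optimal matching $M_2$ for the original matrix. The alternating path in $M_1\cup M_2$ that starts at the new row enters columns through $M_1$, so it avoids column $k$. Exchange the two matchings along this path. One resulting matching avoids both the new row and column $k$, and the total weight is unchanged. Hence $W^{\rm new}_{-k}+W\le W_{-k}+W^{\rm new}$, as claimed.

*Interpolation.* Let $G(t,u)$ be the expected optimum for the following rows: a Poisson process of intensity $t\Xi$, together with an independent Poisson$(u_{kl})$ number of rows whose only nonzero entry is $l$ in column $k$, for each $k$ and $1\le l\le m$. Then $G$ is continuously differentiable for $t,u\ge0$, and
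$$\partial_{u_{kl}}G=\mathsf E(l-P_k)_+,\qquad\partial_tG=\int\mathsf E\max_k(w_k-P_k)_+\,\Xi(dw).$$
The events $\{P_k\ge w_k-z\}$ are increasing in the independent Poisson counts. By Harris's inequality, the last integral can only increase if the $P_k$ are replaced by independent variables $\tilde P_k$ with the same marginal laws. We take these independent of the $V_k$.

Now replace $\tilde P_k$ by $V_k$, one index at a time. Put
$$Y_k=\max\Big\{0,\ \max_{i<k}(w_i-V_i),\ \max_{i>k}(w_i-\tilde P_i)\Big\},\qquad\alpha_{kl}(t,u)=\int\mathsf P(w_k-Y_k=l)\,\Xi(dw).$$
Write $A$ for the first term on the right of (A.3). Since $\max\{Y_k,w_k-v\}=Y_k+(w_k-Y_k-v)_+$, telescoping gives
$$\partial_tG\le A+\sum_{k,l}\alpha_{kl}\big(\partial_{u_{kl}}G-\mathsf E(l-V_k)_+\big).$$

The function $\alpha$ is continuous, bounded and nonnegative. By Peano's theorem, the equation $\dot u=-\alpha(t,u)$ with $u(1)=0$ has a nonnegative solution on $[0,1]$. Integrating along it yields
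$$\mathsf EW=G(1,0)\le A+G(0,u(0))-\sum_{k,l}u_{kl}(0)\,\mathsf E(l-V_k)_+ .$$
At $t=0$ the columns do not interact. With $v_{kz}=\sum_{l>z}u_{kl}(0)$, the last two terms equal
$$\sum_k\sum_{z=0}^{m-1}\big(1-e^{-v_{kz}}-v_{kz}F_k(z)\big).$$
The inequality $1-e^{-v}-vF\le1-F+F\log F$ completes the proof. ∎

**Proof of Theorem 1(i).** We show that, for every solution $(\theta,F)$ of (2.1) and every $\varepsilon'>0$,
$$\operatorname{err}(\mathcal I)\ge\big(\beta(\theta,F)J(g)-\varepsilon'\big)r^2\quad\text{w.h.p.}\tag{A.4}$$
The statement follows by taking the supremum, whose finiteness is proved in Appendix B.

An independent uniform relabeling within strata does not change the law of $\mathcal I$. Condition on the support before relabeling, and choose the worst admissible pattern for each $K$. We may thus assume that $\mathcal I$ is a uniform relabeling of a deterministic pattern that satisfies the block bounds.

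*Step 1: localization.* Fix $0<\varepsilon<1/2$. Choose finitely many disjoint closed cubes $S$, each in the interior of some $A_a\cap T^{-1}(B_b)$ and satisfying $\mu(S)\le\varepsilon\mu_a$. Put
$$\lambda_S=(1-\varepsilon)\,g_{ab}^{-1/q}\min_S\ell .$$
The cubes can be chosen so that $\sum_S\lambda_S\mu(S)\ge(1-2\varepsilon)J(g)$.

For one cube, define the weights
$$w(x,y)=\mathbf 1_S(x)\Big(\theta-\frac{s(x,y)}{\lambda_Sr^2}\Big)_+,$$
and let $W_S$ be the maximum weight of a matching in $\mathcal I$. Every perfect matching $\pi$ in $\mathcal I$ satisfies
$$\sum_{x_j\in S}s_{j\pi(j)}\ge\lambda_Sr^2\big(\theta\,\#\{j:x_j\in S\}-W_S\big).\tag{A.5}$$
By Lemma 1(c), a positive weight requires $T^{-1}y$ to be within $O(r)$ of $S$. For large $K$, only block $(a,b)$ is therefore involved.

*Step 2: independent positions.* Give the row labels of this block i.i.d. positions $\xi_j\sim\mu(\cdot\mid A_a)$. Independently, give its column labels i.i.d. positions $\xi_k'\sim\nu(\cdot\mid B_b)$. Let $W_S'$ be the optimum for the same pattern with weights $w(\xi_j,\xi'_k)$. We claim that $\mathsf EW_S\le\mathsf EW'_S+o(K)$.

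Tile space by cubes of side $\sqrt{hr}$. Only $O(\sqrt{KD})=o(K)$ tiles meet $U$. In each tile, compare the number of points $\xi_j$ with the number of nodes $x_j\in A_a$. The expected absolute differences sum to $o(K)$, for two reasons. First, only $o(K)$ mesh cells lie within $O(h)$ of a tile boundary or of $\partial A_a$. Second, by Cauchy–Schwarz, the binomial fluctuations sum to at most $(K\cdot\#\text{tiles})^{1/2}$.

In each tile, pair as many labels as possible with distinct nodes, uniformly at random. Pair the leftovers uniformly as well. The law of this bijection is invariant under permutations of the labels, so it is uniform. Treat the columns in the same way after applying $T^{-1}$.

Under this coupling, all but $o(K)$ labels, in expectation, move by $o(r)$ and do not cross $\partial S$. By Lemma 1(c), weights between such labels change by $o(1)$. Each other label affects the optimum by at most $\theta$. This proves the claim.

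*Step 3: Poisson rows.* Row $j$ is zero unless $\xi_j\in S$, which has probability $p_S=\mu(S)/\mu_a\le\varepsilon$. Replace it by a Poisson$((1+\varepsilon)p_S)$ number of copies. The copies have the same neighbors in the pattern and independent positions drawn from $\mu(\cdot\mid S)$. Since $-\log(1-p_S)\le(1+\varepsilon)p_S$, this can only increase the expected optimum.

Given the column positions, the rows now form a Poisson process. Discard the columns for which $T^{-1}\xi'_k$ is too far from $S$ to allow a positive weight. In expectation $(1+o(1))K\mu(S)$ columns remain. Apply Lemma 2 to them with all $F_k=F$, and then average over the column positions.

For $x\in S$, $z\ge0$ and large $K$, relations (A.2) and (2.1) give
$$\mathsf P\big(w(x,\xi'_k)-V_k>z\big)\le\frac{\mathsf E(\theta-z-V)_+^q}{g_{ab}\nu_bD}=\frac{-\log F(z)}{g_{ab}\nu_bD}.$$
Let $D_j$ be the degree of label $j$ in the block. For a copy of this row, the maximum in (A.3) exceeds $z$ with probability at most
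$$1-\Big(1+\frac{\log F(z)}{g_{ab}\nu_bD}\Big)^{D_j}.$$
This expression is increasing and concave in $D_j$. The average of the $D_j$ is at most $(1+o(1))g_{ab}\nu_bD$. By Jensen's inequality, the average of the probabilities is at most $1-F(z)+o(1)$, uniformly on $[0,\theta]$. Integrating in $z$ gives
$$\mathsf EW_S\le K\mu(S)\Big((2+\varepsilon)\mathsf EV+\int_0^\theta F\log F\,dz+o(1)\Big)\le K\mu(S)\big(\theta-\beta(\theta,F)+\varepsilon\theta+o(1)\big).$$

*Step 4: concentration.* A transposition in either relabeling changes $W_S$ by at most $2\theta$. The martingale that exposes the two permutations has bounded increments, so $\mathsf{Var}\,W_S=O(K)$. Summing (A.5) over the cubes, we find that w.h.p. every perfect matching in $\mathcal I$ has total slack at least
$$Kr^2\big(\beta(\theta,F)-2\varepsilon\theta\big)\sum_S\lambda_S\mu(S).$$
Taking $\varepsilon$ small and using Lemma 1(b) proves (A.4). ∎

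## Appendix B. The upper bound

We first build an almost perfect matching by a local rule. We then complete it. Long edges are expensive, so the unmatched rows and columns must be balanced locally before the completion.

**Lemma 3.** *For all large $\theta$, every solution of (2.1) satisfies $F(0)\le\exp(-(\theta/4)^q/e)$.*

*Proof.* Let $\Lambda=-\log F$. Equation (2.1) gives $\Lambda(\theta/4)\ge(\theta/4)^qF(\theta/2)$. Since $V\ge0$, it also gives $\Lambda(\theta/2)\le(2/3)^q\Lambda(\theta/4)$. Hence
$$\Lambda(\theta/4)\ge(\theta/4)^q\exp\big(-(2/3)^q\Lambda(\theta/4)\big),$$
which forces $\Lambda(\theta/4)\ge q\log\theta$ for large $\theta$. It follows that $\Lambda(3\theta/4)\le(\theta/4)^qF(\theta/4)\le1$. Therefore $\Lambda(0)\ge(\theta/4)^qF(3\theta/4)\ge(\theta/4)^q/e$. ∎

Let $\mathcal T$ be the Galton–Watson tree, rooted at $o$, in which the costs $t_e$ of the edges from a vertex to its children form a Poisson process on $[0,\theta]$ with mean measure $d(t^q)$. The next construction follows Aldous [1, 2].

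**Lemma 4.** *Let $F$ solve (2.1). Then $\theta F(0)\le\beta(\theta,F)\le\theta$. For every $\varepsilon>0$, there is an isomorphism-invariant rule that assigns a fractional matching $z$ to every locally finite graph with costs in $[0,\theta]$, with the following properties. The value $z_e$ depends only on a neighborhood of $e$ of fixed radius. It is almost everywhere continuous in the costs. On $\mathcal T$,*
$$\mathsf E\sum_{e\ni o}z_e\ge1-F(0)-\varepsilon,\qquad\mathsf E\sum_{e\ni o}t_ez_e\le\beta(\theta,F).$$

*Proof.* Put $w_e=\theta-t_e$. Equation (2.1) says that the law $F$ is preserved by the recursion
$$V_v=\max\Big\{0,\ \max_{v'\text{ child of }v}(w_{vv'}-V_{v'})\Big\}.\tag{B.1}$$
By Kolmogorov's extension theorem, $\mathcal T$ carries marks $V_v$ of law $F$ that satisfy (B.1). Given the first $R$ unmarked generations, the marked subtrees at depth $R$ are independent copies of the marked tree.

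For $e=ov$, let $V_o^e$ be the value of (B.1) at $o$ with $v$ omitted. By Mecke's formula, an expected sum over $e\ni o$ is an integral in which $t_e$ has measure $d(t^q)$ and the two sides of $e$ are independent copies of the marked tree. In particular, such a sum is unchanged when the two sides are exchanged.

Call $e$ *selected* if $w_e>V_v+V^e_o$. Almost surely, exactly one root edge is selected if $V_o>0$, and none otherwise. Consider expected sums over the selected root edges. That of $w_e-V_v$ is $\mathsf EV$. By symmetry, so is that of $w_e-V_o^e$. With $V'$ an independent copy of $V$, that of $w_e-V_v-V_o^e$ is
$$\int_0^\theta\mathsf E(\theta-t-V-V')_+\,d(t^q)=\int_0^\theta F(z)\,\mathsf E(\theta-z-V')_+^q\,dz=-\int_0^\theta F\log F\,dz .$$
The expected selected weight is therefore $\theta-\beta(\theta,F)$, and the expected selected cost is $\beta(\theta,F)-\theta F(0)$. Both are nonnegative, which proves the first claim.

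Now let $e=uv$ be an edge of any graph. Suppose its neighborhood of radius $R$ is a tree. Place independent marks of law $F$ at distance $R$ from $\{u,v\}$, propagate them toward $e$ by (B.1), and set $\zeta_e=\mathsf P(w_e>V_u+V_v)$. If the neighborhood is not a tree, set $\zeta_e=0$. With $\zeta(v)=\sum_{e\ni v}\zeta_e$, define
$$z_e=\zeta_e/\max\{1,\zeta(u),\zeta(v)\}.$$
This is a fractional matching. The function $\zeta_e$ is continuous in the costs unless $w_e$ is an atom of $V_u+V_v$, which gives almost everywhere continuity.

For a root edge of $\mathcal T$, the value $\zeta_e$ is the conditional probability of selection given its neighborhood. As $R\to\infty$, martingale convergence shows that $\zeta(o)$ tends almost surely to a limit of at most one. Since $\zeta(o)\le\deg o$, we get $\mathsf E(\zeta(o)-1)_+\to0$. By the symmetry of the two sides,
$$\mathsf E\sum_{e\ni o}(\zeta_e-z_e)\le2\,\mathsf E(\zeta(o)-1)_+ .$$
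A sufficiently large $R$ gives both inequalities. ∎

The completion uses a standard expansion argument; compare [11, 21]. Let $\chi(u)=u\log(e/u)$, which is increasing and concave on $[0,1]$.

**Lemma 5.** *Let $G$ be a bipartite graph on $m+m$ vertices whose edges are present independently with probability at least $\Delta/m$, where $\Delta\ge400$. Put $a_0=\lceil me^{-\sqrt\Delta}\rceil$. The following holds with probability at least $1-4e^{-a_0\Delta/4}$. Every matching between the two sides, not necessarily in $G$, that leaves $a$ rows unmatched can be changed into one that leaves fewer than $a_0$ unmatched. The change inserts at most $Cm\chi(a/m)$ edges, all from $G$, where $C$ is an absolute constant.*

*Proof.* Call a set of $a\ge a_0$ vertices on one side *bad* if it has at most $b=\min\{2a,\lfloor m/2\rfloor\}$ neighbors. We have $\binom mb\le(em/a)^{3a}$. When $b<2a$, this follows from $m<4a$ and $2^m\le e^{3a}$. The probability that a bad set exists is thus at most
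$$2\sum_{a\ge a_0}(em/a)^{4a}e^{-a\Delta/2}\le2\sum_{a\ge a_0}e^{a(4+4\sqrt\Delta-\Delta/2)}\le4e^{-a_0\Delta/4}.$$

Suppose there is no bad set and $a\ge a_0$ rows are unmatched. Explore from these rows, alternating between edges of $G$ and matching edges. Unless an unmatched column is reached, each round doubles the number of reached rows until it exceeds $m/2$. The same holds for the exploration from the unmatched columns. After $\lceil\log_2(m/a)\rceil$ rounds, the reached rows have more than $m/2$ neighbors, so an edge of $G$ joins the two explorations.

There is therefore an augmenting path with at most $2\lceil\log_2(m/a)\rceil+1$ edges from $G$. Summing over successive augmentations proves the lemma. ∎

**Proof of Theorem 1(ii).** Number the columns as in Lemma 1(a), and fix $0<\eta<1/2$. We can couple $\mathcal I$ so that it contains two independent Poisson samples $\mathcal I'$ and $\mathcal I''$, with profiles $(1-\eta)g$ and $\eta g$. Put $J_\eta=(1-\eta)^{-1/q}J(g)$.

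Fix a large $\theta$ and a solution $F$ of (2.1). The constants $c,C,C_1$ below may depend on the instance, $g$ and $\eta$, but not on $\theta$, $F$ or $K$. Asymptotic notation refers to $K\to\infty$ with all other parameters fixed.

*Step 1: a local fractional matching.* Choose finitely many disjoint closed cubes of total mass at least $1-\theta^{-4}$, each in the interior of some $A_a\cap T^{-1}(B_b)$. On such a cube let $\lambda(x)=\ell(x)((1-\eta)g_{ab})^{-1/q}$. For $x_j,x_k$ in the same cube, define the symmetric cost
$$t_{jk}=r^{-2}\max\{s_{jk}/\lambda(x_j),\ s_{kj}/\lambda(x_k)\}.$$
Let $G$ consist of these pairs that belong to $\mathcal I'$ and have $t_{jk}\le\theta$. For large $K$, Lemma 1 gives three properties.

1. Every possible edge has $|x_j-x_k|\le C_1\sqrt\theta\,r$. In particular, expected degrees are bounded.
2. The entries $(j,k)$ and $(k,j)$ lie in the same block. Hence the law of $G$ is invariant under transposition.
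3. At a row or column, the expected number of edges with cost at most $t\le\theta$ tends to $t^q$. This is uniform on compact subsets of the interiors of the cubes. Indeed, by (A.1) and $h=o(r)$, both terms defining $t_{jk}$ determine the same ellipsoid to leading order, and (A.2) gives its mass.

The edges are independent and their probabilities tend to zero. Breadth-first exploration from such an interior row therefore converges in law to $\mathcal T$ at every fixed depth. Each offspring process converges to the required Poisson process, and the probability of meeting a cycle tends to zero.

Let $z$ be given by Lemma 4 with $\varepsilon=\theta^{-4}$. Define
$$\Phi(z)=r^{-2}\sum_{j,k}z_{jk}s_{jk}+\theta^3\Big(K-\sum_{j,k}z_{jk}\Big).$$
We have $r^{-2}s_{jk}\le\lambda(x_j)t_{jk}$, and $F(0)\le\theta^{-4}$ by Lemma 3. Local convergence and Lemma 4 give, for large $K$,
$$\mathsf E\Phi(z)\le K\big(\beta(\theta,F)J_\eta+C/\theta\big).$$

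Changing one edge affects $z$ only at rows within a fixed graph distance of it. The number of those rows has bounded second moment, by comparison with a binomial branching process. Since the edge probabilities sum to $O(K)$, the Efron–Stein inequality gives $\mathsf{Var}\,\Phi(z)=O(K)$.

*Step 2: nested clusters.* We use a construction like that of [6], separately in each piece. Let $\rho_i=4C_1\sqrt\theta\,r\,8^i$. At level 0, choose a maximal $\rho_0$-separated set of nodes as centers. Assign row $j$ and column $j$ to the same center, one nearest to $x_j$. At level $i\ge1$, choose a maximal $\rho_i$-separated subset of the previous centers. Merge each previous cluster into that of the new center nearest to its own.

By induction, a cluster of level $i$ lies within $\frac87\rho_i$ of its center. It contains all nodes of its piece within $\rho_i/3$ of that center, because $\frac13+\frac17<\frac12$. While $\rho_i$ is small, the cluster thus has between $cK\rho_i^d$ and $CK\rho_i^d$ rows.

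*Step 3: local balance.* For clusters $Q,Q'$ of level 0, let $Z_{QQ'}$ be the mass of $z$ between the rows of $Q$ and the columns of $Q'$. Invariance under transposition gives $\mathsf EZ_{QQ'}=\mathsf EZ_{Q'Q}$.

Only edges within distance $O(r)$ of $Q$ affect $Z_{QQ'}$, and their probabilities sum to $O(n)$. The Efron–Stein argument therefore gives $\mathsf{Var}\,Z_{QQ'}=O(n)$. Only $O(D)$ pairs of clusters can be joined by an edge. Hence
$$\mathsf E\sum_{Q,Q'}|Z_{QQ'}-Z_{Q'Q}|=O(D\sqrt n)=o(K).$$
Scale down the larger of each two opposite flows until they are equal. This removes mass $o(K)$ w.h.p. Afterwards, every cluster has equal matched mass on its rows and on its columns.

Add one hub per cluster, with arcs of capacity one from the hub to its rows and from its columns to the hub. Direct the edges of $G$ from rows to columns. Balanced fractional matchings are exactly the circulations of this network. Since $\Phi$ is affine, integrality of network flows gives w.h.p. a balanced matching $M\subseteq G$ with
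$$\Phi(M)\le K\big(\beta(\theta,F)J_\eta+C/\theta\big).\tag{B.2}$$
As $\beta(\theta,F)\le\theta$, it leaves at most $CK\theta^{-2}$ rows unmatched.

*Step 4: completion.* Freeze the edges of $M$ that join different clusters of level 0. Call a vertex *free* if it is not on a frozen edge. By balance, each cluster has equally many free rows and free columns.

Edges of $M$ have length at most $\rho_0/4$. Thus all vertices of a piece at distance less than $\rho_0/4$ from one of its level-0 centers are free. A fixed positive fraction of each cluster, at every level, is therefore free.

Condition on $\mathcal I'$. On the $m+m$ free vertices of a cluster of level $i$, the sample $\mathcal I''$ satisfies the hypothesis of Lemma 5 with
$$\Delta=\Delta_i:=c\,\theta^q8^{id},\qquad m\ge cK^{1-\tau}.$$
We use the levels up to the first one with $\Delta_i\ge\log^2K$. At these levels $\rho_i\to0$.

In each cluster, $a_0\Delta_i\ge\log^{3/2}K$. This is immediate if $\Delta_i\ge\log^{3/2}K$, and otherwise $a_0\ge K^{1-\tau-o(1)}$. A union bound shows that w.h.p. the conclusion of Lemma 5 holds in all clusters.

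Apply it level by level. After level $i$, at most $Ke^{-\sqrt{\Delta_i}}$ rows are unmatched. At the last level $a_0=1$, so the matching becomes perfect. An edge inserted at level $i$ has slack at most $C\rho_i^2$, by Assumption 1 and Lemma 1(a). By concavity of $\chi$, the total added slack is at most
$$CKr^2\theta\Big(\chi(C\theta^{-2})+\sum_{i\ge1}64^i\chi\big(e^{-\sqrt{\Delta_{i-1}}}\big)\Big).$$
The coefficient of $Kr^2$ tends to zero as $\theta\to\infty$. Together with (B.2), this gives
$$\operatorname{err}(\mathcal I)\le\big(\beta(\theta,F)J_\eta+\varepsilon_\eta(\theta)\big)r^2\quad\text{w.h.p.},\tag{B.3}$$
where $\varepsilon_\eta(\theta)\to0$ as $\theta\to\infty$, uniformly in $F$.

Comparing (B.3) with (A.4) shows that $\beta_d<\infty$. Finally, use $\beta(\theta,F)\le\beta_d$, let $\theta\to\infty$, and then let $\eta\to0$. With part (i), this proves the theorem. ∎

**Proof of Proposition 1.** Lemma 4 gives $\beta_d\ge\theta F(0)>0$. Apply (A.4) and (B.3) to the quadratic cost with uniform marginals on a cube. This gives finiteness and $\liminf_{\theta\to\infty}\beta(\theta,F)\ge\beta_d$, which proves convergence.

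For $d=2$, differentiating (2.1) gives $F'(z)=F(z)F(\theta-z)$. With $\delta=F(0)$, it follows that $F(z)+F(\theta-z)=1+\delta$ and $2\,\mathsf EV=\theta(1-\delta)$. Substituting $u=F(z)$ in (2.2), and using Lemma 3 and dominated convergence, we obtain
$$\beta(\theta,F)=\theta\delta+\int_\delta^1\frac{-\log u}{1+\delta-u}\,du\longrightarrow\int_0^1\frac{-\log u}{1-u}\,du=\frac{\pi^2}6.\qquad∎$$

## Appendix C. Proofs of the corollaries

**Proof of Corollary 1.** Hölder's inequality gives
$$J_*\le J(g)\Big(\sum_{a,b}g_{ab}\mu_a\nu_b\Big)^{2/d}.\tag{C.1}$$
Equality holds at $g^*$, where terms with $L_{ab}=0$ are omitted.

As in Appendix A, it suffices to prove the lower bound for relabelings of deterministic patterns. From any subsequence, extract one along which the block counts divided by $\mu_a\nu_bKD$ converge to some $\bar g$. Then $\sum\bar g_{ab}\mu_a\nu_b\le1$. Apply Theorem 1(i) with profile $\bar g+\delta$, use (C.1), and let $\delta\downarrow0$.

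The upper bound follows from Theorem 1(ii), since $J(\gamma g^*+1-\gamma)\le\gamma^{-2/d}J_*$. ∎

**Proof of Corollary 2.** Take uniform densities and uniform meshes on $(0,1)$, with $c=(x-y)^2$. Then $T$ is the identity and $\ell=1/4$. Let the row strata be the $M$ consecutive intervals of length $1/M$. Let the column strata be their translates by $M^{-2}$ modulo one.

Exactly $2M$ blocks carry mass, and at least $M$ of them have $\pi_{ab}=M^{-2}=\mu_a\nu_b$. On these, $g^\gamma_{ab}=1$ for every $\gamma$. Hence $J(g^\gamma)\ge1/(4M)$. Taking $g=M/2$ on the $2M$ blocks and zero elsewhere in (C.1) gives $J_*\le M^{-2}$. ∎

**Proof of Corollary 3.** Part (i) follows from section 3.2 and Theorem 1(i).

In part (ii), all inclusion probabilities equal $D/K$. The importance weights of [16] then change the cost only by a constant. With proximal parameter $\sigma$, the iterate $X^{(t+1)}$ minimizes $\langle C,X\rangle+\sigma\,\mathrm{KL}(X;X^{(t)})$ over the restricted polytope.

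By Theorem 1(ii), a restricted minimizer $X^*$ of finite cost exists w.h.p. The Pythagorean inequality for Kullback–Leibler projections onto convex sets [9] gives
$$0\le\langle C,X^{(t+1)}-X^*\rangle\le\sigma\big(\mathrm{KL}(X^*;X^{(t)})-\mathrm{KL}(X^*;X^{(t+1)})\big).$$
Since $\mathrm{KL}(X^*;X^{(0)})<\infty$, all subproblems are feasible and these gaps are summable. The objective error therefore tends to $\operatorname{err}(\mathcal I)$, and Theorem 1(ii) applies. ∎

## Appendix D. The Coulomb problem

Write $N=N_e$. Let $\mu$ be continuous and positive on a compact interval $\Omega$. Put $\xi(x)=N\mu((-\infty,x])$ for $x\in\Omega$, and $\Omega_i=\xi^{-1}([i-1,i])$.

The next lemma is a quantitative form of the optimality theorem of Colombo, De Pascale and Di Marino [7]. Its proof uses the classical decomposition of the Coulomb kernel into interval indicators; see [13].

**Lemma 6.** *There is a Lipschitz function $\varphi$ on $\Omega$, of class $C^2$ on each $\Omega_i$, with the following property. For $z_1<\dots<z_N$ in $\Omega$, let*
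$$s(z)=\sum_{i<i'}\frac1{z_{i'}-z_i}-\sum_i\varphi(z_i),\qquad t_i=\xi(z_i)-(i-1),\qquad\Delta=\max_it_i-\min_it_i .$$
*Then $s(z)\ge c\Delta^2$. If all $t_i\in[0,1]$ and $\Delta\le1/2$, then also $s(z)\le C\Delta^2$. The constants $c,C>0$ depend only on $N$ and $\mu$.*

*Proof.* For real $u<v$, let $m=\#\{i:z_i\in[u,v]\}$ and $k=\lfloor N\mu([u,v])\rfloor$. Direct integration shows that the Coulomb sum equals $\iint_{u<v}m(m-1)(v-u)^{-3}\,du\,dv$. Define
$$\varphi(x)=\iint_{u<v}\frac{2k\,\mathbf 1_{[u,v]}(x)-k(k+1)/N}{(v-u)^3}\,du\,dv .$$
An interval with $k\ge1$ meets $\Omega$ and has length at least $1/(N\|\mu\|_\infty)$. Hence $\varphi$ is bounded and Lipschitz. We obtain
$$s(z)=\iint_{u<v}\frac{(m-k)(m-k-1)}{(v-u)^3}\,du\,dv,$$
and the integrand is nonnegative.

Let $i<i'$ and $\delta=t_{i'}-t_i$. If $\delta<0$, move both endpoints of $[z_i,z_{i'}]$ outward by less than $|\delta|/(2N\|\mu\|_\infty)$. The resulting intervals have $m-k\ge2$. If $\delta>0$, move both endpoints inward by such amounts. The resulting intervals have $m-k\le-1$. In either case the integrand is bounded below on a set of area comparable to $\delta^2$. This proves the lower bound.

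If all $t_i$ have the same value in $(0,1)$, then $m\in\{k,k+1\}$ almost everywhere, so $s(z)=0$. These configurations minimize $s$. At points of differentiability, $\varphi'(z_i)$ therefore equals the $i$th partial derivative of the Coulomb sum along this curve of configurations. That derivative is a $C^1$ function of $z_i\in\Omega_i$. Thus $\varphi$ is $C^2$ on $\Omega_i$, and both $s$ and $\nabla s$ vanish on the curve.

Taylor's formula gives the upper bound for small $\Delta$. For the remaining $\Delta\le1/2$ the points are uniformly separated, so $s$ is bounded. ∎

**Proof of Proposition 2.** In case (a), take the interiors of $\Omega_1$ and $\Omega_2$ as pieces, and define $T$ by $\xi(Tx)=\xi(x)\pm1$. Lemma 6 gives Assumption 1, and the equimass intervals satisfy Assumption 2.

In case (b), let $R$ be the decreasing involution of the radial interval that preserves the law of $|x|$. It is a $C^1$ diffeomorphism. As in [5, 8], set $Tx=-R(|x|)x/|x|$. Choose $\varphi$ with $\varphi'(\rho)=-(\rho+R(\rho))^{-2}$, normalized so that $\varphi(\rho)+\varphi(R(\rho))=1/(\rho+R(\rho))$. The slack is
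$$s(x,y)=\Big[\frac1{|x-y|}-\frac1{|x|+|y|}\Big]+\int_{R(|x|)}^{|y|}\Big[\frac1{(R(v)+v)^2}-\frac1{(|x|+v)^2}\Big]dv .$$
The first term is bounded below by a multiple of the squared angle between $x$ and $-y$, and is comparable to it for small angles. The second is comparable to $(|y|-R(|x|))^2$. This gives Assumption 1 with one piece.

In both cases $|\det\nabla^2_{xy}|x-y|^{-1}|=2|x-y|^{-3d}$, which gives the formula for $\ell$. Replacing the infinite diagonal costs by a multiple of $K$ does not affect Appendices A and B. The diagonal slacks still tend to infinity, so these entries have weight zero in the lower bound and are unused in the upper bound. ∎

**Proof of Theorem 2.** Each $k_i$ in (5.1) is uniform. Therefore
$$f(X)=f_0+\mathsf E\,\bar s(k_1,\dots,k_N),\qquad f_0=\frac NK\sum_k\varphi(x_k),$$
where $\bar s$ is the slack of Lemma 6 when the indices are distinct. When two indices coincide, $\bar s$ tends to infinity with $K$. The cyclic shifts by multiples of $K/N$ give configurations with $\Delta=O(1/K)$. Hence $f_0\le f_*\le f_0+O(K^{-2})$.

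For (i), suppose that block $i$ has an oblivious support. For large $K$, Lemma 6 gives
$$\bar s\ge c\operatorname{dist}\big(\xi(x_{k_1})-\xi(x_{k_i}),\mathbb Z\big)^2 .$$
Consider the uniform densities on $(0,1)$, the cost $\operatorname{dist}(x-y,\mathbb Z)^2$, and the fractional parts of the $\xi(x_k)$ as nodes. This instance satisfies Assumptions 1 and 2, with $T$ the identity and $\ell=1/4$. By Theorem 1(i), w.h.p. every feasible $X$ on the supports has $f(X)-f_0\ge c\beta_1D^{-2}/8$. Since $K^{-2}=o(D^{-2})$, part (i) follows.

For (ii), restrict block $i$ further, so that the rows in $\Omega_a$ are matched to the columns in $\Omega_{a+i-1}$, with indices modulo $N$. On each $\Omega_a$ use the coordinate $t=\xi-(a-1)\in(0,1)$. Use the auxiliary cost $(t-t')^2$ if $|t-t'|\le1/4$, and $+\infty$ otherwise.

Each of these $N(N-1)$ instances has $K/N$ nodes, satisfies Assumptions 1 and 2, and is Poisson sampled with the constant profile $N^{\tau-1}$. By Theorem 1(ii), w.h.p. they all have perfect matchings of average cost at most $CD^{-2}$.

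Together these matchings define a feasible $X$. Each of its configurations has one electron in every $\Omega_a$ and satisfies $\Delta\le1/2$. Moreover, $\Delta^2$ is at most four times the sum of the auxiliary costs of the configuration. The upper bound of Lemma 6 gives $f(X)-f_0\le c_2D^{-2}$. ∎
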